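\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\PP{\mathbb P}\def\EE{\mathbb E}\def\RR{\mathbb R}
\def\T{\top}\def\sw{\Sigma_w}\def\op{{\rm op}}\def\wh{\widehat}
\def\eps{\epsilon}\def\tW{\widetilde W}\def\RG{R_{\rm G}}
\def\cT{\mathcal T}\def\cG{\mathcal G}\def\cS{\mathcal S}\def\cE{\mathcal E}
\def\1{\mathbf 1}\def\bX{\mathbf X}\def\bY{\mathbf Y}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Many-Class Linear Discriminant Analysis under Log-Concave Noise:\\ Near-Optimality among Linear Rules for Typical Delocalized Directions}
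\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear discriminant analysis (LDA) can be computed by regressing class indicators on the features. For Gaussian classes this regression targets the Bayes rule. For other classes its target need not even be a good linear rule.

We study $L$ classes that are translates of an arbitrary log-concave distribution on $\RR^p$, with covariance scaled to operator norm one. Let $\delta\ge p^{-1/2}$ bound the entries of the matrix of discriminant directions. Let $q$ be the sum of $\log L$, $\log^2p$ and the largest squared length of a direction. We prove that, for all but a fraction $e^{-q}$ of the choices of signs for the rows of this matrix, no linear classifier improves on LDA by more than $Cq(\delta^2\log p)^{1/6}$. The same holds for all classifiers with convex decision regions. To this accuracy, the best linear error equals the Bayes error of the corresponding Gaussian model. We assume no smoothness of the noise and put no condition on the priors, the rank of the means or their minimal separation. For evenly spread directions of squared length $O(\log L)$, the bound vanishes with as many as $\exp(p^{1/8})$ classes.

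The proof shows that the location model can be replaced by an exponentially tilted model, in which LDA is exactly optimal. In the same setting we obtain bounds for nonlinear rules and a finite-sample guarantee for the least squares classifier. Counterexamples show that each of the main restrictions is needed in some form.
\end{abstract}

\section{Introduction}

Linear discriminant analysis (LDA) is derived from a Gaussian model and is mostly applied to data that are not Gaussian. This paper asks how much is lost by doing so, relative to the best linear classifier, when both the dimension and the number of classes are large.

Let the label $Y\in[L]:=\{1,\ldots,L\}$ have probabilities $\pi_\ell>0$. Let the feature $X\in\RR^p$ have class means $M=(\mu_1,\ldots,\mu_L)$ and a common positive definite within-class covariance matrix $\sw$. With $B^*=\sw^{-1}M$, the LDA rule is
\begin{equation}\label{lda}
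g^*(x)=\argmax_{\ell\in[L]}s_\ell(x),\qquad s_\ell(x)=x^\T B^*_{\cdot\ell}-\tfrac12\mu_\ell^\T B^*_{\cdot\ell}+\log\pi_\ell .
\end{equation}
A \emph{linear rule} is any maximizer of $L$ affine scores, with ties going to the smallest index. We write $R(g)=\PP\{g(X)\ne Y\}$.

For centered features, \citet{BLW} show that $B^*=BH^{-1}$, where $B$ is the coefficient matrix in the regression of the class indicators on $X$ and $H$ is an explicit $L\times L$ matrix. Any regression method therefore yields an estimate of $g^*$. Their identity involves only two moments, but the reason for wanting $g^*$ is Gaussian. In their Remark 2, on sub-Gaussian classes, the benchmark becomes $g^*$ itself. This leaves a basic question:
\begin{equation}\label{question}
\text{when is }\quad R(g^*)-\inf_{g\text{ linear}}R(g)\quad\text{ small?}
\end{equation}
When it is, least squares nearly solves the nonconvex problem of minimizing the error over linear rules. Multinomial logistic regression and linear support vector machines then have almost nothing to add at the population level.

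\subsection{Existing approaches}

Optimality theory for high-dimensional LDA is largely Gaussian. See \citet{CZ} and \citet{BW}, and, for a growing number of classes, \citet{LQ}, \citet{AP} and \citet{BLW}. For two equally likely elliptical classes the LDA rule remains optimal; see Section 4 of \citet{CL}. That argument rests on rotational symmetry.

A second line of work shows that most low-dimensional projections of a high-dimensional vector are nearly Gaussian \citep{Sudakov,DF,Klartag} and have nearly linear conditional means \citep{HL}. Similarly, \citet{Lapidoth} shows that nearest neighbor decoding of a random Gaussian code attains the Gaussian rate under non-Gaussian noise. Such results can evaluate $R(g^*)$, but they do not answer \eqref{question}, for two reasons. First, a competing rule chooses its directions knowing the means and the noise law, so these directions are not random. In Proposition \ref{prop_limits}(a) the LDA score is exactly Gaussian and another linear rule is much better. Second, when $L>p$ a linear rule generally depends on all $p$ dimensions, so there is no low-dimensional projection to study.

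\subsection{Our contributions}

We answer \eqref{question} for location families with log-concave noise, when the entries of $B^*$ are small and its rows have typical signs.

\begin{enumerate}
\item[(a)] Theorem \ref{thm_main} bounds \eqref{question} by $C\eps$, where $\eps$ is defined in \eqref{params}. The number of classes enters only through $\log L$, and the rank of $M$ does not enter. The theorem also identifies the best linear error, up to $C\eps$, as the Gaussian Bayes error. It covers rules whose regions are unions of a few convex sets, and Theorem \ref{thm_margin} covers nonlinear scores with a margin. Theorem \ref{thm_plug} and Corollary \ref{cor_ls} treat estimated rules. These results are not explained by LDA being close to the Bayes rule: in Example \ref{ex} the best linear error tends to $1/2$ and the Bayes error tends to $0$.

\item[(b)] The proof has two ingredients. Proposition \ref{prop_tilt} states that translating a log-concave law in a typical direction has nearly the same effect as tilting it exponentially, simultaneously for all test functions of moderate Gaussian width. Lemma \ref{lem_boundary} controls the total weight near all pairwise decision boundaries, without a union bound over pairs and without smoothness of the noise.
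\end{enumerate}

Proposition \ref{prop_tilt} is proved with the stochastic localization of \citet{Eldan}. We use the derivative of the coupling of tilts of \citet{KLthin}, who also note the martingale property behind \eqref{mart}. Stein kernels were earlier constructed from a closely related flow by \citet{MS}. What we add is a sub-Gaussian bound for the kernel applied to a vector with random signs, uniform over all seminorms.

Section \ref{sec_method} presents the two ingredients, Section \ref{sec_theory} the theorems and Section \ref{sec_examples} the examples. The appendices contain the remaining proofs.

\subsection{Notation}

For a matrix $Q$, we write $Q_{\cdot\ell}$ for a column, $\|Q\|_\infty=\max_{i,j}|Q_{ij}|$, and $\|Q\|_\op$, $\|Q\|_F$ for the operator and Frobenius norms. $D_v$ is the diagonal matrix with diagonal $v$. A random vector is \emph{isotropic} if it has mean zero and identity covariance. Throughout, $Z\sim N(0,I_p)$, $\Phi$ is the standard normal distribution function, $p\ge3$ and $L\ge2$. The letters $c,C$ denote absolute positive constants. For a seminorm $N$, a function $F$ is \emph{$N$-Lipschitz} if $|F(x)-F(y)|\le N(x-y)$ for all $x,y$.

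\section{Methodology}\label{sec_method}

\subsection{The model}

\begin{ass}\label{ass}
$X=\mu_Y+\sw^{1/2}W$, where $W$ is isotropic, is independent of $Y$ and has a log-concave density.
\end{ass}

The coordinates of $W$ may be skewed and dependent. Its density may be discontinuous, as for the uniform distribution on a convex body.

Fix $\sw$, the law of $W$ and an arbitrary matrix $B^0\in\RR^{p\times L}$. Each sign vector $\sigma\in\{-1,1\}^p$ defines a model through
\begin{equation}\label{signs}
B^*=D_\sigma B^0,\qquad M=\sw B^* .
\end{equation}
There is one sign per feature, shared by all classes. The support, the rank and the absolute entries of $B^*$ do not depend on $\sigma$, so sparse and low-rank models are included. Nor do the quantities
\begin{equation}\label{params}
\begin{gathered}
\delta=\max\big\{p^{-1/2},\ \|\sw\|_\op^{1/2}\|B^*\|_\infty\big\},\qquad
q=\|\sw\|_\op\max_\ell\|B^*_{\cdot\ell}\|_2^2+\log L+\log^2p,\\
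\eps=q\,(\delta^2\log p)^{1/6},\qquad \lambda=\eps^3q^{-3/2}=\delta\sqrt{q^3\log p}.
\end{gathered}
\end{equation}
In the rest of this section we assume $\eps\le c_0$ for a sufficiently small absolute constant $c_0$. Since $\delta\ge p^{-1/2}$, this forces $p$ to exceed any prescribed constant, and gives
\begin{equation}\label{standing}
q\le p,\qquad \max\{e^{-q},p^{-1/2}\}\le\lambda,\qquad \lambda q\le\eps^3 .
\end{equation}

\subsection{From translations to exponential tilts}

We work in whitened coordinates, where class $\ell$ has the law of $\alpha_\ell+W$ with $\alpha_\ell=\sw^{1/2}B^*_{\cdot\ell}$ and $\|\alpha_\ell\|_2^2\le q$. Put
\[
\rho_\ell(x)=e^{\alpha_\ell^\T x-\|\alpha_\ell\|_2^2/2},\qquad f_\ell=\pi_\ell\rho_\ell,\qquad f=\sum_\ell f_\ell,\qquad K=\Big\{x:\max_\ell|\alpha_\ell^\T x|\le5q\Big\}.
\]
In these coordinates $\log f_\ell$ is the LDA score. If class $\ell$ had density $\rho_\ell$ with respect to some common measure, then LDA would be the Bayes rule, whatever that measure is. This is the classical tilting interpretation of the logistic model \citep{Efron}.

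For Gaussian $W$, translating by $\alpha_\ell$ and tilting by $\rho_\ell$ give the same law. For other noise the two laws can be nearly singular. We show that telling them apart requires a complex test function. The complexity of a seminorm $N$ is measured by
\[
w(N)=\EE N(Z)+\sqrt q\max_{\|x\|_2\le1}N(x).
\]
The usual bound on Gaussian maxima gives
\begin{equation}\label{width}
w(N)\le3r\sqrt q\qquad\text{if }N(x)=\max_{i\le k}|u_i^\T x|,\quad \max_i\|u_i\|_2\le r,\quad \log(2k)\le2q .
\end{equation}
Let $\RG=1-\EE\max_\ell f_\ell(Z)$. This is the Bayes error of the Gaussian model with the same $(\pi,M,\sw)$.

\begin{prop}\label{prop_tilt}
Let Assumption \ref{ass} hold and $\eps\le c_0$. There are an isotropic log-concave law $\nu$ and a set $\cT\subseteq\{-1,1\}^p$ with $|\cT|\ge(1-e^{-q})2^p$ such that the following hold for every $\sigma\in\cT$.
\begin{enumerate}
\item[(i)] $\nu(K)\ge3/4$ and $\int_Kf\,d\nu\le2$.
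\item[(ii)] For every $\ell$, every seminorm $N$ and every $N$-Lipschitz $F:\RR^p\to[0,1]$,
\[
\Big|\EE F(\alpha_\ell+W)-\int_KF\rho_\ell\,d\nu\Big|\le C\lambda\{q+w(N)\}.
\]
\item[(iii)] $\big|\int_K\max_\ell f_\ell\,d\nu-(1-\RG)\big|\le C\eps$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{app_tilt}.\end{proof}

The law $\nu$ is a slightly regularized version of the law of $W$. In (ii), both $N$ and $F$ may be chosen after $\sigma$.

\subsection{The weight of the decision boundaries}

To apply Proposition \ref{prop_tilt} we must smooth the decision regions, and they then overlap. Under non-smooth noise a thin neighborhood of the boundary of a polytope can carry almost all the mass, as it does for the uniform law on a cube. The next lemma avoids this difficulty by weighting each boundary by the two classes that it separates. A \emph{$\gamma$-slab} is a set $\{x:|u^\T x-h|\le\gamma\}$ with $\|u\|_2=1$.

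\begin{lemma}\label{lem_boundary}
In the setting of Proposition \ref{prop_tilt}, let $\sigma\in\cT$. For $k\ne\ell$, let $\cS_{k\ell}$ be a union of at most $m^2$ $\gamma$-slabs. Then
\[
\int_K\Big(\sum_{k\ne\ell}f_kf_\ell\1_{\cS_{k\ell}}\Big)^{1/2}d\nu\le Cm\sqrt{q\gamma}.
\]
\end{lemma}
\begin{proof}
Fix $k,\ell$ and let $\eta$ be the probability measure proportional to $\1_K(f_kf_\ell/f)\,d\nu$. It is log-concave, because $K$ is convex and $f$ is log-convex. On $K$, all $\rho_j$ and $f$ lie in $[e^{-6q},e^{5q}]$. Hence $\eta(E)\ge e^{-33q}\nu(E\cap K)$ for every Borel set $E$.

Let $u$ be a unit vector, and let $u^\T x$ have mean $b$ and standard deviation $\tau$ under $\eta$. By Lemma \ref{lem_1d}, $\nu\{|u^\T x-b|\le1/4\}\le1/2$. Since $\nu(K)\ge3/4$, the tail bound in the same lemma gives
\[
\tfrac14e^{-33q}\le\eta\{|u^\T x-b|>1/4\}\le e^{1-1/(4\tau)}.
\]
Thus $1/\tau\le Cq$, and every $\gamma$-slab has $\eta$-measure at most $2\gamma/\tau\le Cq\gamma$. Summing over the pairs,
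\[
\sum_{k\ne\ell}\int_{K\cap\cS_{k\ell}}\frac{f_kf_\ell}{f}\,d\nu\le Cm^2q\gamma\sum_{k,\ell}\int_K\frac{f_kf_\ell}{f}\,d\nu=Cm^2q\gamma\int_Kf\,d\nu .
\]
The claim follows from the Cauchy--Schwarz inequality and $\int_Kf\,d\nu\le2$.
\end{proof}

\section{Theoretical guarantees}\label{sec_theory}

We call $\sigma$ \emph{typical} if it lies in the set $\cT$ of Proposition \ref{prop_tilt}. When $\eps>c_0$ the bounds below are trivial, and we call every $\sigma$ typical. In either case, at most a fraction $e^{-q}\le p^{-\log p}$ of the sign vectors are not typical.

\subsection{Linear and piecewise convex rules}

Let $\cG_m$ be the set of classifiers $g$ for which each region $\{g=\ell\}$ is a union of at most $m$ convex sets. All linear rules belong to $\cG_1$. The class $\cG_m$ contains oblique decision trees with at most $m$ leaves per class, and nearest prototype rules with $m$ prototypes per class, up to ties.

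\begin{theorem}\label{thm_main}
Under Assumption \ref{ass} and \eqref{signs}, for every typical $\sigma$,
\[
|R(g^*)-\RG|\le C\eps\qquad\text{and}\qquad\inf_{g\in\cG_m}R(g)\ge\RG-Cm^{2/3}\eps\quad\text{for all }m\ge1 .
\]
In particular,
\[
0\le R(g^*)-\inf_{g\ \mathrm{linear}}R(g)\le Cq\,(\delta^2\log p)^{1/6}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app_main}.\end{proof}

To interpret the bound, let $\|\sw\|_\op=O(1)$, and let each column of $B^*$ have at most $s\le p$ nonzero entries, all of size $O(\sqrt{\log L/s})$. The squared lengths are then $O(\log L)$, which is the scale at which $L$ equally likely Gaussian classes become distinguishable. We have $\eps\to0$ as soon as
\[
s\gg(\log L+\log^2p)^7\log p .
\]
Polylogarithmically many active features per class thus suffice for polynomially many classes. For $s=p$ the theorem allows $\log L=o\{(p/\log p)^{1/7}\}$. We do not claim that these exponents are optimal.

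\begin{remark}
Suppose that the law of $\sw^{1/2}W$ is invariant under coordinate sign changes. Then $\sw$ is diagonal and the $2^p$ models \eqref{signs} are reflections of each other. All results of this section then hold for \emph{every} matrix $B^*$, with no exceptional set.
\end{remark}

\subsection{Nonlinear scores with a margin}

\begin{theorem}\label{thm_margin}
Under Assumption \ref{ass} and \eqref{signs}, let $\sigma$ be typical. Let $h_1,\ldots,h_L$ be scores such that each $x\mapsto h_\ell(\sw^{1/2}x)$ is $N$-Lipschitz. For every $\gamma>0$,
\[
\PP\Big\{h_Y(X)-\max_{k\ne Y}h_k(X)<\gamma\Big\}\ge R(g^*)-C\eps-C\lambda\,w(N)/\gamma .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app_main}.\end{proof}

For example, let $h_\ell(x)=\phi_\ell(\Theta x)$ with each $\phi_\ell$ $1$-Lipschitz, as in a neural network with first layer $\Theta$. One can take $w(N)\le\|\Theta\sw^{1/2}\|_F+\sqrt q\|\Theta\sw^{1/2}\|_\op$, whatever the rank of $\Theta$. If $\eps\to0$, a constant gain over LDA in margin error requires $w(N)/\gamma$ to be at least of order $1/\lambda$.

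\subsection{Estimated discriminant functions}

\begin{theorem}\label{thm_plug}
Under Assumption \ref{ass} and \eqref{signs}, let $\sigma$ be typical. Let $\wh g$ be any linear rule with scores $\wh s_\ell(x)=x^\T\wh B^*_{\cdot\ell}+\wh c_\ell$ such that
\[
\max_\ell\|\sw^{1/2}(\wh B^*_{\cdot\ell}-B^*_{\cdot\ell})\|_2\le\omega,\qquad\max_\ell|\wh c_\ell-s_\ell(0)|\le q\omega .
\]
Then $R(\wh g)\le\RG+C(\eps+q\omega)$.
\end{theorem}
\begin{proof}See Appendix \ref{app_plug}.\end{proof}

This statement is deterministic. Together with Theorem \ref{thm_main}, it converts any bound on the estimated slopes and intercepts, penalized or not, into a guarantee relative to the best linear rule.

We carry this out for least squares. Let $\bX\in\RR^{n\times p}$ and $\bY\in\{0,1\}^{n\times L}$ hold the features and class indicators of $n$ independent observations. Let $\wh\pi_\ell$ and $\wh\mu_\ell$ be the class frequencies and class averages. The unpenalized classifier of \citet{BLW} uses
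\begin{gather*}
\wh B=(\bX^\T\bX)^+\bX^\T\bY,\qquad \wh H=D_{\wh\pi}-n^{-1}\wh B^\T\bX^\T\bX\wh B,\\
\wh B^*=\wh B\wh H^+,\qquad\wh c_\ell=\log\wh\pi_\ell-\tfrac12\wh\mu_\ell^\T\wh B^*_{\cdot\ell},
\end{gather*}
where $^+$ is the Moore--Penrose inverse.

\begin{cor}\label{cor_ls}
Under Assumption \ref{ass} and \eqref{signs}, let $\sigma$ be typical. With probability at least $1-1/p$, this classifier satisfies
\[
R(\wh g)-\inf_{g\in\cG_1}R(g)\le C\eps+Cq^2\sqrt{\frac{p}{n\min_\ell\pi_\ell}} .
\]
\end{cor}
\begin{proof}See Appendix \ref{app_ls}.\end{proof}

\section{Examples and limitations}\label{sec_examples}

In this section $\sw=I_p$ and the classes are equally likely.

\begin{example}\label{ex}
Let $L=p$ be a power of two, let $B^*$ be $\sqrt{2\log p/p}$ times a Hadamard matrix, and let $W$ be uniform on $[-\sqrt3,\sqrt3]^p$. The means span $\RR^p$, and $\eps\to0$. Moreover,
\[
1-\RG=\PP\Big\{Z_1+\sqrt{2\log p}>\max_{k\ge2}Z_k\Big\}\to\tfrac12 .
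\]
So the error of LDA and the smallest error in $\cG_1$ both tend to $1/2$. On the other hand, any two means are at $\ell_1$-distance $\sqrt{2p\log p}$. An observation therefore lies in the support of a wrong class with probability at most $p\exp\{-\sqrt{2p\log p}/(2\sqrt3)\}$, and the Bayes error tends to zero.
\end{example}

\begin{prop}\label{prop_limits}
The restrictions in Theorem \ref{thm_main} cannot be removed, in the following sense.
\begin{enumerate}
\item[(a)] There is isotropic, uniformly sub-Gaussian noise with $L=2$ and $\eps\to0$ for which \eqref{question} exceeds $0.1$ for every $\sigma$.
\item[(b)] Under Assumption \ref{ass} with $L=2$, \eqref{question} can exceed $0.1$ for every $\sigma$ when $\|B^*\|_\infty=1/2$. It can exceed $0.1$ for some $\sigma$ when $\eps\to0$.
\item[(c)] Under Assumption \ref{ass} with $L=2$ and $\eps\to0$, a rule in $\cG_m$ with $m=\lceil4/\delta\rceil$ can have error below $\RG-0.1$ for every $\sigma$.
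\item[(d)] For every $a>0$ there are models satisfying Assumption \ref{ass}, with $\|B^*\|_\infty=2a$ and $\log L$ of order $p/\log p$, in which \eqref{question} tends to $1$ for every $\sigma$. Thus no bound that depends only on $\delta$, and vanishes with it, is possible.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix \ref{app_limits}.\end{proof}

The largest growth of $q$ for which LDA remains nearly optimal among linear rules is left open.

{\small
\begin{thebibliography}{99}
\bibitem[Abramovich and Pensky(2019)]{AP} Abramovich, F. and Pensky, M. (2019). Classification with many classes: challenges and pluses. \emph{J. Multivariate Anal.} 174, 104536.
\bibitem[Adamczak et al.(2011)]{ALPT} Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{C. R. Math.} 349, 195--200.
\bibitem[Bing, Li and Wegkamp(2024)]{BLW} Bing, X., Li, B. and Wegkamp, M. (2024). A new regression lens on multi-class classification. arXiv:2402.14260.
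\bibitem[Bing and Wegkamp(2023)]{BW} Bing, X. and Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. \emph{Ann. Statist.} 51, 1232--1257.
\bibitem[Bizeul and Klartag(2025)]{BK} Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
\bibitem[Cai and Liu(2011)]{CL} Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. \emph{J. Amer. Statist. Assoc.} 106, 1566--1577.
\bibitem[Cai and Zhang(2019)]{CZ} Cai, T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. \emph{J. R. Stat. Soc. B} 81, 675--705.
\bibitem[Chatterjee(2005)]{Chatterjee} Chatterjee, S. (2005). An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem[Diaconis and Freedman(1984)]{DF} Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.
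\bibitem[Efron(1975)]{Efron} Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.} 70, 892--898.
\bibitem[Eldan(2013)]{Eldan} Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\bibitem[Hall and Li(1993)]{HL} Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.} 21, 867--889.
\bibitem[Klartag(2007)]{Klartag} Klartag, B. (2007). A central limit theorem for convex sets. \emph{Invent. Math.} 168, 91--131.
\bibitem[Klartag and Lehec(2024)]{KLnotes} Klartag, B. and Lehec, J. (2024). Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324; \emph{Bull. Amer. Math. Soc.} 62 (2025).
\bibitem[Klartag and Lehec(2025)]{KLthin} Klartag, B. and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495.
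\bibitem[Lapidoth(1996)]{Lapidoth} Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. \emph{IEEE Trans. Inform. Theory} 42, 1520--1529.
\bibitem[Lov\'asz and Vempala(2007)]{LV} Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\bibitem[Luo and Qi(2015)]{LQ} Luo, R. and Qi, X. (2015). Asymptotic optimality of sparse linear discriminant analysis with arbitrary number of classes. arXiv:1508.01131.
\bibitem[Mackey et al.(2014)]{Mackey} Mackey, L., Jordan, M., Chen, R., Farrell, B. and Tropp, J. (2014). Matrix concentration inequalities via the method of exchangeable pairs. \emph{Ann. Probab.} 42, 906--945.
\bibitem[Mikulincer and Shenfeld(2021)]{MS} Mikulincer, D. and Shenfeld, Y. (2021). The Brownian transport map. arXiv:2111.11521.
\bibitem[Sudakov(1978)]{Sudakov} Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.} 19, 1578--1582.
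\end{thebibliography}}

\appendix

\section{Main proofs}

Throughout the proofs of the results in Sections \ref{sec_method} and \ref{sec_theory}, we assume $\eps\le c_0$, use \eqref{standing} freely and work in whitened coordinates.

\subsection{Proof of Proposition \ref{prop_tilt}}\label{app_tilt}

Take $\tW$, $\Xi$ and $\cT$ from Lemma \ref{lem_stein}, let $\nu$ be the law of $\tW$, and fix $\sigma\in\cT$.

\medskip\noindent\emph{Step 1: interpolating between the translation and the tilt.}
Let $\alpha$ be one of the vectors $\pm\alpha_\ell$, and let $F$ be as in (ii). For $t\in[0,1]$ define
\begin{gather*}
\chi(y)=e^{-(\alpha^\T y-8q)_+},\qquad U_t(x)=e^{t\alpha^\T x-t^2\|\alpha\|_2^2/2}\,\chi\big(x+(1-t)\alpha\big),\\
G_t(x)=U_t(x)\,F\big(x+(1-t)\alpha\big).
\end{gather*}
Then $0\le U_t\le e^{8q}$, and $\nabla\log U_t$ equals $t\alpha$ or $(t-1)\alpha$ almost everywhere. Hence $G_t$ is Lipschitz, and almost everywhere
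\[
\partial_tG_t=\alpha^\T x\,G_t-\alpha^\T\nabla G_t,\qquad|\xi^\T\nabla G_t|\le U_t\{|\alpha^\T\xi|+N(\xi)\}\quad\text{for all }\xi\in\RR^p.
\]
The function $t\mapsto\EE G_t(\tW)$ is Lipschitz. By Lemma \ref{lem_stein}(b), its derivative is $\EE[(\Xi\alpha)^\T\nabla G_t(\tW)]$. The seminorm $|\alpha^\T\xi|+N(\xi)$ has complexity at most $3q+w(N)$, so Lemma \ref{lem_stein}(c) gives
\[
\Big|\frac d{dt}\EE G_t(\tW)\Big|\le C\lambda\{q+w(N)\}\{\EE U_t(\tW)+1\}.
\]
First take $F=1$ and $N=0$. As $U_0\le1$ and $\lambda q\le c_0^3$, Gronwall's inequality yields $\EE U_t(\tW)\le2$ for all $t$. Write $\bar\rho_\alpha(x)=U_1(x)=\exp\{\min(\alpha^\T x,8q)-\|\alpha\|_2^2/2\}$. We have shown that
\begin{equation}\label{interp}
\int\bar\rho_\alpha\,d\nu\le2,\qquad\Big|\int F\bar\rho_\alpha\,d\nu-\EE(\chi F)(\alpha+\tW)\Big|\le C\lambda\{q+w(N)\}.
\end{equation}

\medskip\noindent\emph{Step 2: proof of (i) and (ii).}
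The first bound in \eqref{interp} and Markov's inequality give
\begin{equation}\label{tail}
\PP\Big\{\max_j|\alpha_j^\T\tW|>3q\Big\}\le4Le^{-5q/2}\le e^{-q}.
\end{equation}
Since $\bar\rho_{\alpha_\ell}=\rho_\ell$ on $K$, part (i) follows. Outside the event in \eqref{tail} we have $\chi(\alpha+\tW)=1$. So $\chi$ can be dropped from \eqref{interp} at a cost of $e^{-q}\le\lambda$.

Now apply \eqref{interp} to $F(x)=\min\{1,(\max_j|\alpha_j^\T x|/q-4)_+\}$, for which $w(N)\le3$ by \eqref{width}. This function equals one outside $K$. It vanishes at $\alpha_\ell+\tW$ outside the event in \eqref{tail}. Therefore
\begin{equation}\label{outside}
\int_{K^c}\bar\rho_{\alpha_\ell}\,d\nu\le C\lambda q .
\end{equation}
Finally, for general $F$, Lemma \ref{lem_stein}(a) gives $|\EE F(\alpha_\ell+W)-\EE F(\alpha_\ell+\tW)|\le w(N)/p\le\lambda w(N)$. Combining this with \eqref{interp} and \eqref{outside} proves (ii).

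\medskip\noindent\emph{Step 3: proof of (iii).}
We interpolate a smooth maximum, as in \citet{Chatterjee}. With $b=1/\eps$, let
\[
\Psi(x)=h(x)\Big(\sum_\ell f_\ell(x)^b\Big)^{1/b},\qquad h(x)=\Big(1+\sum_je^{\alpha_j^\T x-8q}\Big)^{-1}.
\]
Then $\Psi\le hf\le\sum_\ell\pi_\ell\bar\rho_{\alpha_\ell}\le e^{8q}$. On $K$ we have $1-e^{-q}\le h\le1$. Also,
\[
\max_\ell f_\ell\le\Big(\sum_\ell f_\ell^b\Big)^{1/b}\le\big(\max_\ell f_\ell\big)^{1-\eps}f^{\eps}\le\max_\ell f_\ell+\eps f .
\]
For the Gaussian law, $\EE f(Z)=1$ and $\EE(f\1_{K^c})(Z)=\sum_\ell\pi_\ell\PP\{\alpha_\ell+Z\notin K\}\le2Le^{-8q}$. These facts, together with (i) and \eqref{outside}, give
\begin{equation}\label{ends}
\Big|\EE\Psi(\tW)-\int_K\max_\ell f_\ell\,d\nu\Big|+\big|\EE\Psi(Z)-(1-\RG)\big|\le C\eps .
\end{equation}

Write $\Psi(x)=\Gamma(\alpha_1^\T x,\ldots,\alpha_L^\T x)$. Since $\log\Gamma$ is a difference of two log-sum-exp functions, $\sum_\ell|\partial_\ell\log\Gamma|\le2$ and $\sum_{k,\ell}|\partial_k\partial_\ell\log\Gamma|\le2b+2$. Hence $\sum_{k,\ell}|\partial_k\partial_\ell\Gamma|\le8b\,\Gamma$.

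Let $Z$ be independent of $(\tW,\Xi)$, and put $\varphi(t)=\EE\Psi(\sqrt t\,\tW+\sqrt{1-t}\,Z)$. We integrate by parts in $Z$ and use Lemma \ref{lem_stein}(b) in $\tW$. For $0<t<1$ this gives
\[
\varphi'(t)=\frac12\sum_{k,\ell}\EE\big[\partial_k\partial_\ell\Gamma\cdot\alpha_k^\T\Xi\alpha_\ell\big],
\]
where the derivatives of $\Gamma$ are evaluated at the interpolated point. Lemma \ref{lem_stein}(c) with $N(x)=\max_k|\alpha_k^\T x|$ yields $|\varphi'|\le Cb\lambda q(\varphi+1)\le C\eps^2(\varphi+1)$. As $\varphi(0)\le1$, we obtain $|\varphi(1)-\varphi(0)|\le C\eps^2$. With \eqref{ends}, this proves (iii).\qed

\subsection{Proof of Theorem \ref{thm_plug}}\label{app_plug}

We may assume $\eps\le q\omega\le1$: increasing $\omega$ to $\eps/q$ changes only the constant, and the claim is trivial if $q\omega>1$. In whitened coordinates, $d_\ell=\wh s_\ell-\log f_\ell$ is affine, with $\|\nabla d_\ell\|_2\le\omega$ and $|d_\ell(0)|\le q\omega$. By Lemma \ref{lem_1d},
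\[
\PP\Big\{\max_k|d_k(\alpha_\ell+W)|>5q\omega\Big\}\le Le^{1-3q}\le e^{-q}.
\]
Let $\mathcal D=\{\max_k|d_k|\le6q\omega\}$. Apply Proposition \ref{prop_tilt}(ii) to $\min\{1,(\max_k|d_k|/(q\omega)-5)_+\}$, for which $w(N)\le3$. This gives
\begin{equation}\label{Dc}
\int_{K\setminus\mathcal D}f\,d\nu\le C\lambda q .
\end{equation}

Among labels whose estimated scores have the same slope, only one can ever be predicted. Let $\mathcal L$ contain that label for each slope. For distinct $k,\ell\in\mathcal L$, put
\[
\psi_{\ell k}=\frac{\wh s_\ell-\wh s_k}{\|\nabla\wh s_\ell-\nabla\wh s_k\|_2},\qquad\cS_{k\ell}=\{|\psi_{\ell k}|\le\gamma\},\qquad\gamma=\eps^2/q,
\]
and let $\cS_{k\ell}$ be empty for all other pairs. Define $F_\ell=\min\{1,\min_{k\in\mathcal L\setminus\{\ell\}}(\psi_{\ell k})_+/\gamma\}$ for $\ell\in\mathcal L$, and $F_\ell=0$ otherwise. Then $F_\ell\le\1\{\wh g=\ell\}$. By \eqref{width}, $F_\ell$ is Lipschitz for a seminorm with $\lambda w(N)\le3\lambda\sqrt q/\gamma=3\eps$. Proposition \ref{prop_tilt}(ii) gives
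\begin{equation}\label{lower}
1-R(\wh g)\ge\int_K\sum_\ell f_\ell F_\ell\,d\nu-C\eps .
\end{equation}

Let $x\in\mathcal D$ and $\ell=\wh g(x)$. Then $f_\ell(x)\ge e^{-12q\omega}\max_jf_j(x)$. If $F_\ell(x)<1$, there is $k\in\mathcal L\setminus\{\ell\}$ with $0\le\psi_{\ell k}(x)<\gamma$. For this $k$ we have $x\in\cS_{k\ell}$ and $\wh s_\ell(x)-\wh s_k(x)\le4\sqrt q\,\gamma\le1$. Thus both $f_k(x)$ and $f_\ell(x)$ are at least $e^{-13}\max_jf_j(x)$. In all cases,
\[
\sum_\ell f_\ell F_\ell\ge\max_\ell f_\ell-12q\omega f-f\1_{\mathcal D^c}-e^{13}\Big(\sum_{k\ne\ell}f_kf_\ell\1_{\cS_{k\ell}}\Big)^{1/2}.
\]
Insert this in \eqref{lower}. The result follows from Proposition \ref{prop_tilt}(i) and (iii), from \eqref{Dc}, and from Lemma \ref{lem_boundary} with $m=1$.\qed

\subsection{Proofs of Theorems \ref{thm_main} and \ref{thm_margin}}\label{app_main}

\begin{proof}[Proof of Theorem \ref{thm_main}]
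Theorem \ref{thm_plug} with $\omega=0$ gives $R(g^*)\le\RG+C\eps$. Since $g^*\in\cG_1$, it remains to prove the lower bound on $\cG_m$. We may assume $m^{2/3}\eps\le1$. Then $m\le p^{1/4}$ and $\log(2m^2L)\le2q$.

Let $g\in\cG_m$, and write $\{g=\ell\}$ as a union of at most $m$ nonempty convex sets $E_{\ell i}$. For $k\ne\ell$, the sets $E_{\ell i}$ and $E_{kj}$ are disjoint. So there is an affine function $\psi_{\ell i,kj}=-\psi_{kj,\ell i}$ with unit gradient that is nonpositive on $E_{\ell i}$ and nonnegative on $E_{kj}$. With the conventions $\min\emptyset=\infty$ and $\max\emptyset=-\infty$, put
\[
F_\ell=\min\Big\{1,\Big(1-\frac1\gamma\min_i\max_{k\ne\ell,\,j}\psi_{\ell i,kj}\Big)_+\Big\},\qquad\gamma=\frac{\eps^2}{m^{2/3}q}.
\]
Then $F_\ell\ge\1\{g=\ell\}$. By \eqref{width}, $F_\ell$ is Lipschitz for a seminorm with $\lambda w(N)\le3\lambda\sqrt q/\gamma=3m^{2/3}\eps$. Proposition \ref{prop_tilt}(ii) gives
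\begin{equation}\label{upper}
1-R(g)\le\int_K\sum_\ell f_\ell F_\ell\,d\nu+Cm^{2/3}\eps .
\end{equation}

If $F_k(x)$ and $F_\ell(x)$ are both positive, with $k\ne\ell$, then $|\psi_{\ell i,kj}(x)|<\gamma$ for some $i,j$. So $x$ lies in $\cS_{k\ell}=\bigcup_{i,j}\{|\psi_{\ell i,kj}|\le\gamma\}$, a union of at most $m^2$ $\gamma$-slabs. Nonnegative numbers $a_\ell$ with sum $a$ and maximum $a^*$ satisfy
\[
\sum_{k\ne\ell}a_ka_\ell=a^2-\sum_\ell a_\ell^2\ge a(a-a^*)\ge(a-a^*)^2 .
\]
Applying this to $a_\ell=f_\ell F_\ell$ yields
\[
\sum_\ell f_\ell F_\ell\le\max_\ell f_\ell+\Big(\sum_{k\ne\ell}f_kf_\ell\1_{\cS_{k\ell}}\Big)^{1/2}.
\]
By Lemma \ref{lem_boundary}, the last term has integral at most $Cm\sqrt{q\gamma}=Cm^{2/3}\eps$ over $K$. Now \eqref{upper} and Proposition \ref{prop_tilt}(iii) complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_margin}]
In whitened coordinates, let $F_\ell=\min\{1,(h_\ell-\max_{k\ne\ell}h_k)_+/\gamma\}$. These functions are $(2N/\gamma)$-Lipschitz. At most one of them is positive at any point, so $\sum_\ell f_\ell F_\ell\le\max_\ell f_\ell$. The probability of a margin of at least $\gamma$ is at most $\sum_\ell\pi_\ell\EE F_\ell(\alpha_\ell+W)$. By Proposition \ref{prop_tilt}, this is at most $1-\RG+C\eps+C\lambda w(N)/\gamma$. Theorem \ref{thm_main} allows us to replace $\RG$ by $R(g^*)$.
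\end{proof}

\subsection{Proof of Corollary \ref{cor_ls}}\label{app_ls}

Put $\eta=q\sqrt{p/(n\min_\ell\pi_\ell)}$. We may assume that $q\eta$ is below a small constant, so that $n\ge p$. Let $W_i$ be the noise vectors in the sample and $\overline W_\ell$ their class averages. With probability at least $1-1/p$,
\[
\max_\ell\Big|\frac{\wh\pi_\ell}{\pi_\ell}-1\Big|\le C\eta,\qquad\max_\ell\|\overline W_\ell\|_2\le C\eta,\qquad\Big\|\frac1n\sum_iW_iW_i^\T-I_p\Big\|_\op\le\frac{C\eta}q .
\]
The first bound is Chernoff's inequality. For the second, condition on the labels. Each coordinate of $\sqrt{n\wh\pi_\ell}\,\overline W_\ell$ is then centered and log-concave with variance one, so it exceeds $4q$ in absolute value with probability at most $e^{1-4q}$. The third bound is Lemma \ref{lem_standard}(c).

On this event, the pooled covariance $\wh\Sigma_w=n^{-1}\sum_iW_iW_i^\T-\sum_\ell\wh\pi_\ell\overline W_\ell\overline W_\ell^\T$ satisfies $\|\wh\Sigma_w-I_p\|_\op\le C\eta/q$. Let $\wh M=(\wh\mu_1,\ldots,\wh\mu_L)$. The normal equations read $(\wh\Sigma_w+\wh MD_{\wh\pi}\wh M^\T)\wh B=\wh MD_{\wh\pi}$. They give $\wh H=D_{\wh\pi}(I_L-\wh M^\T\wh B)$ and $\wh\Sigma_w\wh B=\wh M\wh H$. Hence $(D_{\wh\pi}^{-1}+\wh M^\T\wh\Sigma_w^{-1}\wh M)\wh H=I_L$ and $\wh B^*=\wh\Sigma_w^{-1}\wh M$. This is the sample form of Lemma 1 of \citet{BLW}, and it also shows that whitening does not change the classifier.

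Since $\wh\mu_\ell=\alpha_\ell+\overline W_\ell$ and $\|\alpha_\ell\|_2^2\le q$, the slope errors are at most $C\eta$ and the intercept errors are at most $C\sqrt q\,\eta$. Apply Theorem \ref{thm_plug} with $\omega=C\eta$, and then Theorem \ref{thm_main}.\qed

\subsection{Proof of Proposition \ref{prop_limits}}\label{app_limits}

(a) Let $p$ be even. Choose the first or second half of the coordinates by a fair coin. Let $W$ have independent $N(0,2)$ entries on that half and zeros elsewhere. Take the means $\pm\sigma/(2\sqrt p)$. Since $\sigma^\T W/\sqrt p\sim N(0,1)$, LDA has error $\Phi(-1/2)>0.308$. The rule given by the sign of $\sum_{j\le p/2}\sigma_jx_j$ has error $\frac12\Phi(-1/4)<0.201$.

(b) Let $u$ be a unit vector. Let $u^\T W+1$ be standard exponential, with an independent standard Gaussian component orthogonal to $u$. For the means $\pm u/2$, LDA has error $\frac12(1-e^{-1/2}+e^{-3/2})>0.308$. Thresholding $u^\T x$ at $-1/2$ gives error $\frac12e^{-1}<0.184$. For the first claim let $u$ be a coordinate vector, so that changing signs at most exchanges the labels. For the second let $u=(1,\ldots,1)^\T/\sqrt p$.

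(c) Let $W$ be uniform on $[-\sqrt3,\sqrt3]^p$ and take the means $\pm\sigma/\sqrt p$. Then $\delta=p^{-1/2}$ and $\RG=\Phi(-1)>0.158$. Predict the class with mean $\sigma/\sqrt p$ exactly when $\sigma_jx_j\ge\delta-\sqrt3$ for all $j\le m$. This rule lies in $\cG_m$ and has error $\frac12(1-\delta/\sqrt3)^m<0.05$.

(d) Let $W$ have independent Laplace coordinates of variance one, with cumulant generating function $\Lambda(t)=-\log(1-t^2/2)$. By symmetry, $\sigma$ plays no role. Let $v\in\RR^{2s}$ have $s$ entries equal to $a$ and $s$ entries equal to $2a$. Take $p=2sk$ and the $L=2^k$ means $(\pm v,\ldots,\pm v)$.

The function $\varphi(t_1,t_2)=at_1+2at_2-\Lambda(t_1)-\Lambda(t_2)$ is strictly concave and tends to $-\infty$ at the boundary of its domain. Its maximizer solves $\Lambda'(t_1^*)=a$ and $\Lambda'(t_2^*)=2a$. Since $\Lambda'(2t)>2\Lambda'(t)$ for $0<t<1/\sqrt2$, we have $t_2^*\ne2t_1^*$. Therefore $I_0:=\max_t\varphi(t,2t)<I_1:=\max\varphi$.

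LDA classifies each of the $k$ blocks by the sign of its inner product with $v$. By Cram\'er's theorem, its error in one block is $e^{-s(I_0+o(1))}$ as $s\to\infty$. Replacing the weights $(a,2a)$ by $(t_1^*,t_2^*)$ gives another linear rule, whose error in one block is at most $e^{-sI_1}$ by Chernoff's bound. The blocks are independent. With $k=\lceil e^{s(I_0+I_1)/2}\rceil$, the two overall errors tend to $1$ and $0$, respectively.\qed

\section{Technical lemmas}

\subsection{A Stein kernel with small fluctuations in typical directions}

\begin{lemma}\label{lem_stein}
Let Assumption \ref{ass} hold and $\eps\le c_0$. There are an isotropic log-concave vector $\tW$ and a bounded random $p\times p$ matrix $\Xi$, whose joint law depends only on the law of $W$, with the following properties.
\begin{enumerate}
\item[(a)] $W$ and $\tW$ can be coupled so that $\EE\|W-\tW\|_2\le1/p$.
\item[(b)] For every $v\in\RR^p$ and every Lipschitz function $G$,
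\[
\EE\big[v^\T\tW\,G(\tW)-v^\T\nabla G(\tW)\big]=\EE\big[(\Xi v)^\T\nabla G(\tW)\big].
\]
\item[(c)] There is $\cT\subseteq\{-1,1\}^p$ with $|\cT|\ge(1-e^{-q})2^p$ such that, for every $\sigma\in\cT$, every seminorm $N$ and every random variable $0\le U\le e^{8q}$ defined jointly with $\Xi$,
\[
\EE\Big[U\max_\ell N(\Xi\alpha_\ell)\Big]\le C\lambda\,w(N)\,(\EE U+1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: regularization.}
Lemma \ref{lem_1d} gives $\PP\{\|W\|_2>p\}\le pe^{1-\sqrt p}$ and $\EE\|W\|_2^4\le Cp^2$. Let $W'$ have the law of $W$ conditioned on $\|W\|_2\le p$, coupled so that $W'=W$ on that event. As $p$ is large, $\EE\|W-W'\|_2^2\le p^{-10}$. So the mean of $W'$ has norm at most $p^{-5}$, and its standard deviation in every direction is within $p^{-5}$ of one. Centering and whitening $W'$ gives an isotropic log-concave vector $W''$ with $\|W''\|_2\le2p$ and $\EE\|W-W''\|_2\le p^{-4}$.

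Let $T=p^4$, and let $\tW$ have the law of $(TW''+\sqrt TZ)/\sqrt{T(T+1)}$, with $Z$ independent of $W''$. This vector is isotropic and log-concave. Its mean squared distance from $W''$ is at most $2p/T$, which proves (a).

\medskip\noindent\emph{Step 2: the kernel.}
Apply Lemma \ref{lem_loc} to the law $\nu_0$ of $W''$. We realize $\tW$ as $\theta^0_T/\sqrt{T(T+1)}$ and set
\[
\Xi=\frac{J_T}{T+1}-I_p .
\]
For all $(t,\theta)$ we have $\|A(t,\theta)\|_\op\le\min(4p^2,1/t)$. By Gronwall's inequality, the derivative of $x\mapsto\theta_T^x$ has norm at most $4ep^2T$ everywhere. In particular, $\|\Xi\|_\op\le12p^2$.

By Lemma \ref{lem_loc}(b) and completing the square, the density of $\theta_T^x$ relative to that of $\theta_T^0$ is
\[
y\mapsto\exp\Big\{\frac{x^\T y}T-\frac{\|x\|_2^2}{2T}\Big\}\Big/\EE e^{x^\T W''}.
\]
Let $G$ be smooth with bounded gradient, and differentiate $\EE G(\theta_T^x)$ at $x=0$ in the direction $v$. Doing this pathwise and through the density, and using $\EE W''=0$, gives
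\[
\EE\big[(J_Tv)^\T\nabla G(\theta_T^0)\big]=T^{-1}\EE\big[v^\T\theta_T^0\,G(\theta_T^0)\big].
\]
After rescaling, this is (b). It extends to Lipschitz $G$ by mollification, because $\tW$ has a density and $\Xi$ is bounded.

Next, Lemma \ref{lem_loc}(a) and (c) and the product rule show that
\[
d\big[\{I_p+(T-t)A_t\}J_t\big]=(T-t)\,(dA_t+A_t^2\,dt)\,J_t .
\]
The process in brackets starts at $(T+1)I_p$ and ends at $J_T$. By the symmetry $S_t[u]v=S_t[v]u$,
\begin{equation}\label{mart}
\Xi v=\int_0^T\frac{T-t}{T+1}\,S_t[J_tv]\,d\beta_t .
\end{equation}

\medskip\noindent\emph{Step 3: a bound along the path.}
Let $\kappa_t=\max_{\|u\|_2=1}\|S_t[u]\|_F$. For a symmetric matrix $Q$, the number ${\rm tr}(S_t[u]Q)$ is the covariance of $u^\T x$ and $(x-a_t)^\T Q(x-a_t)$ under $\nu_t$. By the Poincar\'e inequality, the second function has variance at most $4t^{-1}\|A_t\|_\op\|Q\|_F^2$. Together with the bound on the support, this gives
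\[
\kappa_t^2\le\min\big\{(4p)^6,\ 4\|A_t\|_\op^2/t\big\}.
\]
Since $q\ge\log^2p$, Lemma \ref{lem_loc}(d) provides $t_0=c/q$ such that $\cE=\{\sup_{t\le t_0}\|A_t\|_\op\le2\}$ has probability at least $1-e^{-20q}$. On $\cE$,
\[
\|J_t\|_\op\le\exp\Big(\int_0^t\|A_s\|_\op\,ds\Big)\le2\max(1,t/t_0),
\]
where we used $\|A_s\|_\op\le1/s$ for $s>t_0$. Consequently, on $\cE$,
\begin{equation}\label{path}
\int_0^T\kappa_t^2\|J_t\|_\op^2\,dt\le4\int_0^{t_0}\min\Big\{(4p)^6,\frac{16}t\Big\}dt+\frac{16}{t_0^2}\int_{t_0}^T\frac{dt}t\le Cq^2\log p .
\end{equation}

\medskip\noindent\emph{Step 4: the signs.}
Let $\sigma$ be uniform on $\{-1,1\}^p$ and independent of $\beta$. Fix $t$ and the path of $\beta$, and let $z_1,\ldots,z_p$ be the columns of $J_t\sw^{1/2}$. Then $S_t[J_t\alpha_\ell]=\sum_j\sigma_jB^0_{j\ell}S_t[z_j]$. For every unit vector $u$,
\[
\sum_j(B^0_{j\ell})^2\,\|S_t[z_j]u\|_2^2\le\|B^0\|_\infty^2\,\|S_t[u]J_t\sw^{1/2}\|_F^2\le\delta^2\kappa_t^2\|J_t\|_\op^2 .
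\]
Lemma \ref{lem_standard}(a) with $r=\lceil20q\rceil\ge\log p$ therefore gives
\[
\big(\EE_\sigma\|S_t[J_t\alpha_\ell]\|_\op^{2r}\big)^{1/r}\le Cq\,\delta^2\kappa_t^2\|J_t\|_\op^2 .
\]
Put $V_\ell=\int_0^T\|S_t[J_t\alpha_\ell]\|_\op^2\,dt$. By Minkowski's inequality and \eqref{path}, on $\cE$ we have $(\EE_\sigma V_\ell^r)^{1/r}\le C\delta^2q^3\log p=C\lambda^2$. Markov's inequality now shows that, for an absolute constant $C_1$,
\[
\PP_{\sigma,\beta}\Big\{\max_\ell V_\ell\ge C_1^2\lambda^2\Big\}\le(L+1)e^{-20q}\le e^{-18q}.
\]
Let $\cT$ be the set of $\sigma$ for which the conditional probability of this event is at most $e^{-17q}$. Another use of Markov's inequality gives $|\cT|\ge(1-e^{-q})2^p$. This definition involves no seminorm.

\medskip\noindent\emph{Step 5: proof of (c).}
Fix $\sigma\in\cT$ and $N$. Stop the integral \eqref{mart}, with $v=\alpha_\ell$, when $\int_0^t\|S_s[J_s\alpha_\ell]\|_\op^2\,ds$ reaches $C_1^2\lambda^2$. The stopped martingale has quadratic variation at most $C_1^2\lambda^2I_p$. By Lemma \ref{lem_standard}(b), its final value is $C_1\lambda$ times the average of two standard Gaussian vectors. Gaussian concentration gives $\PP\{N(Z)>6w(N)\}\le e^{-18q}$. Hence
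\[
\PP\Big\{\max_\ell N(\Xi\alpha_\ell)>6C_1\lambda w(N)\Big\}\le e^{-17q}+2Le^{-18q}\le3e^{-17q}.
\]
We always have $N(\Xi\alpha_\ell)\le12p^2w(N)$, because $\|\Xi\alpha_\ell\|_2\le12p^2\sqrt q$. It follows that
\[
\EE\Big[U\max_\ell N(\Xi\alpha_\ell)\Big]\le6C_1\lambda w(N)\,\EE U+36p^2e^{-9q}w(N).
\]
Since $36p^2e^{-9q}\le\lambda$, the proof is complete.
\end{proof}

\subsection{Auxiliary lemmas}

The results below are known. We also use that log-concavity is preserved under linear images, convolution and restriction to convex sets.

\begin{lemma}[\citealp{LV}, Section 5]\label{lem_1d}
A log-concave random variable $\zeta$ with standard deviation $\tau>0$ has density at most $1/\tau$, and $\PP\{|\zeta-\EE\zeta|>t\tau\}\le e^{1-t}$ for all $t>0$.
\end{lemma}

Let $\nu_0$ be a compactly supported isotropic log-concave law on $\RR^p$. Let $\nu_{t,\theta}$ be the probability measure proportional to $e^{\theta^\T x-t\|x\|_2^2/2}\nu_0(dx)$, with mean $a(t,\theta)$ and covariance $A(t,\theta)$. Given a standard Brownian motion $\beta$ in $\RR^p$, let
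\[
\theta_t^x=x+\beta_t+\int_0^ta(s,\theta_s^x)\,ds .
\]
Write $\nu_t,a_t,A_t$ for the values of these objects at $(t,\theta_t^0)$, and define
\[
S_t[v]=\int v^\T(x-a_t)\,(x-a_t)(x-a_t)^\T\,\nu_t(dx).
\]

\begin{lemma}\label{lem_loc}
The following statements hold.
\begin{enumerate}
\item[(a)] The map $x\mapsto\theta_t^x$ is smooth. Its derivative solves $\frac d{dt}J_t^x=A(t,\theta_t^x)J_t^x$ with $J_0^x=I_p$. We write $J_t=J_t^0$.
\item[(b)] $\theta_t^x$ has the law of $x+tV+\sqrt tZ$, where $V\sim\nu_{0,x}$ is independent of $Z$.
\item[(c)] For $t>0$, $\nu_{t,\theta}$ satisfies the Poincar\'e inequality with constant $1/t$, so $\|A(t,\theta)\|_\op\le1/t$. Moreover, $dA_t=\sum_iS_t[e_i]\,d\beta_{i,t}-A_t^2\,dt$, where $e_1,\ldots,e_p$ is the standard basis.
\item[(d)] For $0<t\le c/\log^2p$, we have $\PP\{\sup_{s\le t}\|A_s\|_\op\ge2\}\le e^{-c/t}$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) are Lemma 2.1 and Proposition 2.5 of \citet{KLthin}. Part (c) is in Section 2 of \citet{BK}. Part (d) is the short-time estimate for the covariance process in \citet{KLnotes}.

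\begin{lemma}\label{lem_standard}
The following statements hold.
\begin{enumerate}
\item[(a)] For symmetric $p\times p$ matrices $Q_j$, independent uniform signs $\sigma_j$ and an integer $r\ge1$,
\[
\Big(\EE\Big\|\sum_j\sigma_jQ_j\Big\|_\op^{2r}\Big)^{1/r}\le2r\,p^{1/r}\Big\|\sum_jQ_j^2\Big\|_\op .
\]
\item[(b)] Suppose that a continuous martingale in $\RR^p$ starts at zero and has quadratic variation at most $vI_p$ at time $T$. On an extended probability space, its value at time $T$ equals $\sqrt v\,(Z'+Z'')/2$, where $Z'$ and $Z''$ are standard Gaussian vectors that may be dependent.
\item[(c)] If $W_1,\ldots,W_n$ are independent copies of an isotropic log-concave vector in $\RR^p$ and $n\ge p$, then $\|n^{-1}\sum_iW_iW_i^\T-I_p\|_\op\le C\sqrt{p/n}$ with probability at least $1-2e^{-c\sqrt p}$.
\end{enumerate}
\end{lemma}

Part (a) is the noncommutative Khintchine inequality of Lust-Piquard and Pisier, in the form given in Section 7 of \citet{Mackey}. Part (b) is due to Maurey; see Proposition 3.1 of \citet{BK}. Part (c) is due to \citet{ALPT}.

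\end{document}
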